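\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,natbib,mathtools,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\sqn}[1]{\left\| #1 \right\|^2}
\newcommand{\Exp}[1]{\mathbb{E}\!\left[ #1 \right]}
\newcommand{\rms}[1]{\left\| #1 \right\|_{L^2}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\alg}[1]{\textsf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\textbf{Linear Parallel Speedup for Resolvent Splitting:\\ Beyond the Minibatch Rate of Point-SAGA}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $s$ parallel resolvent calls per round, Point-SAGA finds a zero of a sum of $n$ monotone operators with condition number $\kappa$ in about $n/s+\sqrt{n\kappa/s}$ rounds, a speedup of only $\sqrt{s}$ for large $\kappa$. We prove that $n/s+\sqrt{n\kappa}/s+\sqrt{\kappa}$ rounds suffice. For large $\kappa$, this is optimal for every $s$, up to a universal constant. The speedup is linear up to $s=\sqrt n$, and it extends to arbitrary maximally monotone operators. Our algorithm calls small random cohorts of operators repeatedly. We show that repeated calls are necessary: span methods that call every operator once per pass need $\sqrt{n\kappa/s}$ rounds, up to logarithmic factors.
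\end{abstract}

\section{Introduction}

Convex minimization, saddle-point problems and many equilibrium problems amount to finding a zero of a sum of monotone operators. Splitting algorithms access each operator separately, through its resolvent \citep{bau17}. The resolvent of a maximally monotone operator $A$ with stepsize $\gamma>0$ is $J_{\gamma A}\eqdef(\Id+\gamma A)^{-1}$. When $A=\partial f$, it is the proximity operator of $\gamma f$.

Let $\mathcal X$ be a Euclidean space and $[n]\eqdef\{1,\ldots,n\}$. We study the problem
\begin{equation}
\mathrm{Find}\ x^\star\in\mathcal X\ \text{ such that }\ 0\in\sum_{i=1}^n A_i(x^\star).\label{pb}
\end{equation}
Except in Theorem~\ref{th2}, the $A_i$ are maps from $\mathcal X$ to $\mathcal X$ such that, for some $L\geq\mu>0$ and all $x,y$,
\begin{equation}
\langle A_ix-A_iy,x-y\rangle\geq\frac{\mu L}{L+\mu}\sqn{x-y}+\frac1{L+\mu}\sqn{A_ix-A_iy}.\label{ass}
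\end{equation}
Then $x^\star$ exists and is unique, and we set $\kappa\eqdef L/\mu$. Gradients of $L$-smooth $\mu$-strongly convex functions satisfy \eqref{ass}. So does every $2\mu$-strongly monotone and $\frac2L$-cocoercive operator.

We have $s\in[n]$ machines. A \emph{call} is the evaluation of some $J_{\gamma A_i}$ at one point. A \emph{round} consists of at most $s$ calls, whose inputs depend only on earlier rounds. An operator may be called at several points in the same round. The complexity of an algorithm is its number of rounds.

\alg{Point-SAGA} was introduced for $s=1$ by \citet{def16}. \citet{con24} extended it to every $s$ and obtained the complexity $\mathcal O\big((n/s+\sqrt{n\kappa/s})\log\frac1\epsilon\big)$. Their proof uses only \eqref{ass}, so it applies to \eqref{pb}. For large $\kappa$, $s$ machines therefore gain a factor $\sqrt s$, and all $n$ are needed to reach the $\sqrt\kappa$ rounds of the Douglas--Rachford algorithm. For gradients, Nesterov momentum gives a gain of $s$ instead \citep{all18k}. This remedy does not extend to operators. Even for $n=1$, deterministic methods that evaluate $A_1$ need order $\kappa$ steps, because $\Id-\frac2{L+\mu}A_1$ is an arbitrary $\frac{\kappa-1}{\kappa+1}$-contraction \citep{par22}.

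In this paper, we show that a linear speedup is nevertheless possible. With resolvents, \eqref{pb} can be solved at the optimal parallel rate of smooth convex minimization (Theorem~\ref{th1}). The speedup persists without any regularity of the operators (Theorem~\ref{th2}). We also show that the rate $\sqrt{n\kappa/s}$ is a true barrier for methods that call each operator once per pass (Theorem~\ref{th3}).

The term $\sqrt{n\kappa/s}$ also appears in the extension of \alg{Point-SAGA} to arbitrary sampling by \citet{con25}. \citet{sad24} analyzed \alg{Point-SAGA} for monotone operators with $s=1$ under a similarity assumption. Variance reduction with forward evaluations of Lipschitz operators is studied in \citet{pal16,zho26}, and the reuse of a cohort in federated minimization in \citet{yi24}. Our constants are very large, and a practical algorithm with the same complexity remains to be found. The optimal complexity when the minibatches must be drawn independently also remains open.

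\section{The \alg{NestSplit} algorithm}\label{secalg}

The algorithm rests on two observations. Let $K=\sqrt\kappa$. First, a random cohort of about $K^2$ operators is enough to reduce the error by a constant factor. Second, the problem can be replaced by about $B$ proximal steps, taken jointly in $x$ and in the table $(g_i)$ of \alg{Point-SAGA}, each of which has parameter $K/B$. Each step then needs a cohort that is $B^2$ times smaller. Alternating the two reductions keeps the sequential depth at order $K$, while the work per level decreases. We first define a class of problems that is closed under both.

\paragraph{Systems.} Real $m\times m$ matrices act blockwise on $\mathcal X^m$. Such a matrix $P$ is \emph{$\lambda$-admissible} if it is lower triangular, $P+P^\top\succeq2\lambda I$ and $\|P\|\leq m\lambda$. A \emph{system} is the problem of finding $u=(x,g_1,\ldots,g_N)\in(\mathcal X^m)^{N+1}$ such that
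\begin{equation}
Px+\bar g=c,\qquad x\in C_ig_i+Qg_i\quad\text{for all }i\in[N],\qquad\text{where }\bar g\eqdef\frac1N\sum_{i=1}^Ng_i.\label{sys}
\end{equation}
Here $P$ is $\lambda$-admissible, $Q$ is $\beta$-admissible, $\lambda,\beta>0$, and $C_i=C_{i,1}\times\cdots\times C_{i,m}$, with every $C_{i,k}$ maximally monotone on $\mathcal X$. Evaluating $(C_{i,k}+t\,\Id)^{-1}$ counts as one call; this is justified in Section~\ref{secend}. The \emph{type} of the system is $(N,m,K)$, where $K\eqdef1/\sqrt{\lambda\beta}$. Its space carries the Hilbert norm
\begin{equation*}
\sqn u\eqdef\lambda\sqn x+\frac\beta N\sum_{i=1}^N\sqn{g_i}.
\end{equation*}
The system reads $0\in\mathcal Tu$, with $\mathcal T\eqdef\mathcal C+\mathcal L$ and
\begin{equation*}
\mathcal Cu\eqdef\big(-c/\lambda,\ (C_ig_i/\beta)_i\big),\qquad\mathcal Lu\eqdef\big((Px+\bar g)/\lambda,\ ((Qg_i-x)/\beta)_i\big).
\end{equation*}

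\begin{proposition}\label{prop1}
(i) $\mathcal T$ is maximally monotone and $1$-strongly monotone, so it has a unique zero $u^\star$. Moreover, $\|\mathcal L\|\leq K+m$.

(ii) $G_i\eqdef(C_i+Q)^{-1}$ is $\beta$-cocoercive and can be evaluated with $m$ successive calls.

(iii) Let $q\geq2$ be an integer, $B>1$, $p\eqdef q^3$, $\omega\eqdef1-1/q$ and $b\eqdef q(B-1)$. Given $u^0$, define $u^1,\ldots,u^p$ by
\begin{equation}
0\in\mathcal Tu^k+b(u^k-u^{k-1}).\label{ppa}
\end{equation}
Then $(\omega^ku^k)_{k=1}^p$ solves a system of type $(N,mp,K/B)$, in which $(v^k)_k$ has squared norm $B\sum_k\|v^k\|^2$.
\end{proposition}
\begin{proof}
(i) $\mathcal C$ is maximally monotone. The block diagonal part of $\mathcal L$ is $1$-strongly monotone, with norm at most $m$. The remaining part is skew, and it maps $u$ to a vector of squared norm $\sqn{\bar g}/\lambda+\sqn x/\beta\leq K^2\sqn u$.

(ii) $C_i+Q$ is $\beta$-strongly monotone. It is inverted by forward substitution, with $t=Q_{kk}\in[\beta,m\beta]$.

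(iii) Multiply \eqref{ppa} by $\omega^k$, and let $S$ be the $p\times p$ lower shift. We obtain \eqref{sys} with the matrices
\begin{equation*}
P'=I_p\otimes P+\lambda b(I_p-\omega S)\otimes I_m,\qquad Q'=I_p\otimes Q+\beta b(I_p-\omega S)\otimes I_m
\end{equation*}
and the operators $\omega^kC_i(\omega^{-k}\cdot)$. The terms in $u^0$ are constants, which we absorb in the right-hand side and in the operators with $k=1$. Since $1+b(1-\omega)=B$ and $m+2b\leq mpB$, $P'$ is $B\lambda$-admissible and $Q'$ is $B\beta$-admissible.
\end{proof}

\paragraph{Four procedures.} We write $\rms X\eqdef(\mathbb E\sqn X)^{1/2}$. A solver has \emph{accuracy $r$} if, from any initial point $u^0$, it returns $\hat u$ with $\rms{\hat u-u^\star}\leq e^{-r}\|u^0-u^\star\|$. Every run uses fresh randomness, so accuracies add up over consecutive runs. Below, $r\geq1$, and the last three procedures rely on an inner solver.

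\medskip\noindent\alg{Split}$(r)$ is the method of \citet{tse00}. With $\eta\eqdef\frac1{2(K+m)}$, it performs $\lceil8(K+m)r\rceil$ iterations
\begin{equation}
v\eqdef J_{\eta\mathcal C}(u-\eta\mathcal Lu),\qquad u^+\eqdef v-\eta\mathcal L(v-u).\label{tseng}
\end{equation}
An iteration makes $Nm$ parallel calls, with $t=2(K+m)\beta$.

\medskip\noindent\alg{Sample}$(a,r)$, for $a\geq4$ and $K\geq1$, reduces the number of operators. Let $J$ be the largest integer with $a^J\leq2K$, and
\begin{equation*}
\lambda_j\eqdef a^{2j}\lambda,\quad K_j\eqdef\frac K{a^j},\quad\epsilon_j\eqdef\frac{e^{-r}2^{-j}}{12a},\quad N_j\eqdef\bigg\lceil\frac{K_j^2}{\epsilon_j^2}\bigg\rceil,\quad r_j\eqdef\log\frac{a^j}{\epsilon_j}.
\end{equation*}
Set $P_j\eqdef P+(\lambda_j-\lambda)I$ and $c_0\eqdef c$. For $j=0,\ldots,J$, draw $N_j$ independent uniform indices $i_l\in[N]$ and form the system
\begin{equation}
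P_jx+\bar g^0+\frac1{N_j}\sum_{l=1}^{N_j}(g_l-g^0_{i_l})=c_j,\qquad x\in C_{i_l}g_l+Qg_l\quad\text{for all }l\in[N_j],\label{sub}
\end{equation}
which has type $(N_j,m,K_j)$. Solve it with accuracy $r_j$ from $(x^0,(g^0_{i_l})_l)$. Let $\hat x_j$ be the first component of the result, and set $c_{j+1}\eqdef c_j+(\lambda_{j+1}-\lambda_j)\hat x_j$. After the last stage, return $(\hat x_J,(G_i\hat x_J)_{i\in[N]})$, which takes $m\lceil N/s\rceil$ rounds. For every $j\leq J$, we have
\begin{equation}
K_j\geq\tfrac12,\qquad N_j\leq288a^2e^{2r}KK_j,\qquad r_j=r+\log(12a)+j\log(2a).\label{sizes}
\end{equation}
The correction by $g^0$ in \eqref{sub} is the usual one in variance reduction \citep{joh13}. Stage $0$ already gives a good estimate of $x^\star$, but the table computed at that point could be poor. The later stages repair this by the recursive regularization of \citet{all18g}.

\medskip\noindent\alg{Debias}$(B)$, for $m=1$ and $B\geq2$, reduces $K$. It performs the following step $\lceil2B\rceil$ times. At the current point $u$, the inclusion $0\in\mathcal Tv+(B-1)(v-u)$ is a system of type $(N,1,K/B)$, whose norm is a multiple of the original one. Let $v_0\eqdef u$, and let $v_{k+1}$ be obtained from $v_k$ by solving this system with accuracy $1$. Draw $Z\geq1$ with $\mathbb P(Z=l)=2^{-l}$ and move to
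\begin{equation*}
u^+\eqdef v_2+2^Z(v_{Z+2}-v_{Z+1}).
\end{equation*}
In total, the expected number of inner runs is $4\lceil2B\rceil\leq10B$. This is the multilevel estimator of \citet{bla15}, which \citet{asi21} applied to proximal points.

\medskip\noindent\alg{Pipeline}$(q,r)$ also reduces $K$. Let $B\eqdef e^{3q}$ and $\theta\eqdef q^2/B$. It performs the following step $\lceil r/(\theta-\theta^2)\rceil$ times. At the current point $u^0$, solve the system of Proposition~\ref{prop1}(iii) with accuracy $q^2+8q$, starting from $(\omega^ku^0)_k$. If the result is $(\hat v^k)_k$, move to $\omega^{-p}\hat v^p$. Solving for many time steps at once in an exponentially weighted norm is an idea from waveform relaxation \citep{lel82}. We use it because \alg{Debias} loses a constant factor at each level of a recursion, whereas \alg{Pipeline} loses only a factor $1+\mathcal O(1/q)$.

\medskip
Algorithm~\ref{alg1} chains these procedures. It uses $\sigma\eqdef4608e^2$, universal constants $q_0$ and $B_0$ fixed in Section~\ref{seccount}, and the bound $\bar T$ on the expected cost of one run, given in Section~\ref{secend}.

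\begin{algorithm}[t]
\caption{\alg{NestSplit}}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{input:} a system with $m=1$ and an initial point
\STATE \textbf{repeat} \alg{Debias}$(2)$ with inner solver \alg{Top}; cancel any run that would exceed $4\bar T$ rounds
\medskip
\STATE \textbf{routine} \alg{Top}:
\STATE\quad\textbf{if} $K\leq2\sqrt N$, run \alg{Mid}; \textbf{else} run \alg{Debias}$(K/\sqrt N)$ with inner solver \alg{Mid}
\medskip
\STATE \textbf{routine} \alg{Mid}:
\STATE\quad\textbf{if} $K\leq1$, run \alg{Split}$(1)$; \textbf{else} run \alg{Sample}$(4,1)$, solving stage $j$ by $\lceil r_j\rceil$ runs of
\STATE\qquad\alg{Deep}$(q_0,1)$, if $\sigma e^{8q_0}K\leq s$,
\STATE\qquad\alg{Split}$(1)$, if $\sigma e^{8q_0}K>s$ and $K_j<B_0$,
\STATE\qquad\alg{Debias}$(B_0)$ with inner solver \alg{Mid}, otherwise
\medskip
\STATE \textbf{routine} \alg{Deep}$(q,r)$:
\STATE\quad\textbf{if} $Nm\leq s$, run \alg{Split}$(r)$; \textbf{else} run \alg{Pipeline}$(q,r)$, solving each inner system by
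\STATE\qquad$q+8$ runs of \alg{Sample}$(q,q)$, in which stage $j$ is solved by \alg{Deep}$(\lfloor1.1q\rfloor,r_j)$
\end{algorithmic}
\end{algorithm}

\section{Complexity Results}

We measure the error of an estimate $x$ and a table $(g_i)_{i=1}^n$ by
\begin{equation*}
\Psi\eqdef\mu\sqn{x-x^\star}+\frac1{nL}\sum_{i=1}^n\sqn{g_i-A_ix^\star},
\end{equation*}
and $\Psi^0$ is its initial value. All constants hidden in $\mathcal O$ and $\Omega$ are universal.

\begin{theorem}\label{th1}
Suppose that \eqref{ass} holds. For every $s\in[n]$, all initial estimates and every $\epsilon\in(0,\Psi^0/2]$, \alg{NestSplit}, applied to the system \eqref{lift} below, achieves $\Exp\Psi\leq\epsilon$ in
\begin{equation}
\mathcal O\left(\left(\frac ns+\frac{\sqrt{n\kappa}}s+\sqrt\kappa\right)\log\frac{\Psi^0}\epsilon\right)\ \text{rounds}.\label{rate}
\end{equation}
\end{theorem}

\begin{corollary}
If $\kappa\geq n$, then $\lceil\sqrt n\rceil$ machines achieve $\Exp\Psi\leq\epsilon$ in $\mathcal O\big(\sqrt\kappa\log\frac{\Psi^0}\epsilon\big)$ rounds and $\mathcal O\big(\sqrt{n\kappa}\log\frac{\Psi^0}\epsilon\big)$ calls.
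\end{corollary}

So one algorithm matches both the number of rounds of Douglas--Rachford splitting and the number of calls of sequential \alg{Point-SAGA}. At this value of $s$, the bound of \citet{con24} is larger by a factor $n^{1/4}$.

For gradients, \eqref{rate} is the complexity of minibatch Katyusha \citep{all18k}. What is new is that it holds for all operators satisfying \eqref{ass}. It is optimal for every $s$ when $n\geq2$, $\kappa>161n$ and $\epsilon\to0$, by two lower bounds that already hold for gradients. To reduce the objective gap by a small factor $\delta$, every randomized algorithm needs $\Omega\big(n+\sqrt{n\kappa}\log(\sqrt{n/\kappa}/\delta)\big)$ calls \citep[Theorem 8]{woo16}. And span methods, a class that contains \alg{NestSplit}, need $\Omega(\sqrt\kappa\log(1/\delta))$ rounds, however many calls a round contains \citep[Theorem 1]{arj15}.

We next drop \eqref{ass}. The following result covers nonsmooth and constrained convex or convex--concave problems.

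\begin{theorem}\label{th2}
Let the $A_i$ be maximally monotone, and suppose that there exist $x^\star$ and $g_i^\star\in A_ix^\star$ with $\sum_ig_i^\star=0$. For every $s\in[n]$, $\gamma>0$, $\epsilon\in(0,\frac12]$ and all initial estimates,
\begin{equation*}
\mathcal O\left(\frac ns\log\frac1\epsilon+\left(\frac{\sqrt n}s+1\right)\frac1\epsilon\right)
\end{equation*}
rounds suffice to compute points $x,x_1,\ldots,x_n$ and $g_i\in A_ix_i$ such that
\begin{equation}
\Exp{\frac1{\gamma n}\sum_{i=1}^n\sqn{x_i-x}+\gamma\sqn{\bar g}}\leq\epsilon^2\left(\frac1\gamma\sqn{x^0-x^\star}+\frac\gamma n\sum_{i=1}^n\sqn{g_i^0-g_i^\star}\right).\label{res}
\end{equation}
\end{theorem}

\alg{NestSplit} keeps calling the same cohort, whereas \alg{Point-SAGA} returns to an operator every $n/s$ rounds on average. Our last result shows that this difference matters. An \emph{epoch} is a set of consecutive rounds in which no operator is called in two different rounds. Following \citet{car20}, a run is \emph{zero-respecting} if every query point, and the output, is supported on the coordinates that were nonzero in some answer of an earlier round. This covers all span methods started at zero, with any memory and any adaptive or random choice of indices, stepsizes and coefficients. We also allow forward evaluations of the $A_i$ as calls.

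\begin{theorem}\label{th3}
There is a universal constant $C$ with the following property. Let $n\geq2$ and $1\leq E\leq T$ be integers, and let $\kappa\geq C\,ET\log^7(2T)$. There exist operators satisfying \eqref{ass} with $L/\mu=\kappa$ on which every zero-respecting run of at most $T$ rounds, divided into at most $E$ epochs, ends with $\Psi\geq2^{-11}\Psi^0$. Here $\Psi^0$ is the error at zero, and the number of calls per round is unlimited.
\end{theorem}

\begin{corollary}
Suppose that $n\geq2$, $s$ divides $n$ and $\kappa\geq n/s$. A zero-respecting method that calls every operator once in each pass of $n/s$ rounds, for instance by random reshuffling, needs $\Omega\big(\sqrt{n\kappa/s}\,/\log^7(2\kappa)\big)$ rounds in the worst case to achieve $\Exp\Psi<2^{-11}\Psi^0$.
\end{corollary}

This is the case $E=\lceil Ts/n\rceil$. Hence, for such methods, no form of momentum improves on $\sqrt{n\kappa/s}$ by more than logarithmic factors. The corollary does not cover independent minibatches, in which a few operators reappear quickly by chance.

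\section{Proof of Theorem~\ref{th1}}

\subsection{Accuracy}

In this subsection, $R\eqdef\|u^0-u^\star\|$, and the inner solvers are assumed to have the requested accuracies.

\begin{lemma}\label{lsplit}
\alg{Split}$(r)$ has accuracy $r$ and takes at most $9(K+m)r\lceil Nm/s\rceil$ rounds.
\end{lemma}
\begin{proof}
In \eqref{tseng}, we have $u-u^+\in\eta\mathcal Tv$ and $\|u^+-v\|\leq\frac12\|u-v\|$. By strong monotonicity,
\begin{align}
\sqn{u^+-u^\star}&=\sqn{u-u^\star}-2\langle u-u^+,v-u^\star\rangle-\sqn{u-v}+\sqn{u^+-v}\notag\\
&\leq\sqn{u-u^\star}-2\eta\sqn{v-u^\star}-\tfrac34\sqn{u-v}.\label{fejer}
\end{align}
Since $\eta\leq\frac12$, this is at most $(1-\eta/2)\sqn{u-u^\star}$. So $4r/\eta=8(K+m)r$ iterations suffice.
\end{proof}

\begin{lemma}
\alg{Sample}$(a,r)$ has accuracy $r$.
\end{lemma}
\begin{proof}
Let $x_j$ be the zero of $F_j:x\mapsto P_jx-c_j+\frac1N\sum_iG_ix$, and define
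\begin{equation*}
u_j\eqdef(x_j,(G_ix_j)_i),\qquad R_j\eqdef\|u_j-u^0\|,\qquad\delta_j\eqdef\sqrt{\lambda_{j+1}}\,\|\hat x_j-x_j\|.
\end{equation*}
In particular, $u_0=u^\star$.

We first bound the error in terms of the $\delta_j$. We have $F_{j+1}x_j=(\lambda_{j+1}-\lambda_j)(x_j-\hat x_j)$. By cocoercivity,
\begin{equation*}
D^2\eqdef\lambda_{j+1}\sqn{x_j-x_{j+1}}+\frac\beta N\sum_i\sqn{G_ix_j-G_ix_{j+1}}\leq\langle F_{j+1}x_j,x_j-x_{j+1}\rangle\leq\delta_jD.
\end{equation*}
Hence $\|u_{j+1}-u_j\|\leq D\leq\delta_j$. Each $G_i$ is $\frac1\beta$-Lipschitz and $\lambda+1/\beta=\lambda(1+K^2)\leq\lambda_{J+1}$, so the output $\hat u$ satisfies $\|\hat u-u_J\|\leq\delta_J$. Therefore,
\begin{equation}
\|\hat u-u^\star\|\leq\sum_{j=0}^J\delta_j,\qquad R_j\leq R+\sum_{l<j}\delta_l.\label{chain}
\end{equation}

We now bound $\delta_j$, conditionally on the earlier stages and in the norm of the system \eqref{sub}. Let $v^\star$ be its solution, $v^0$ the initial point, $\hat v$ the computed point, and $v\eqdef(x_j,(G_{i_l}x_j)_l)$. The point $v$ satisfies the inclusions in \eqref{sub}. It satisfies the equation up to the residual
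\begin{equation*}
\zeta\eqdef\frac1{N_j}\sum_l(G_{i_l}x_j-g^0_{i_l})-\frac1N\sum_i(G_ix_j-g_i^0),\qquad\text{with}\quad\mathbb E\sqn\zeta\leq\frac{R_j^2}{\beta N_j}.
\end{equation*}
Strong monotonicity gives $\|v-v^\star\|\leq\|\zeta\|/\sqrt{\lambda_j}$, so $\rms{v-v^\star}\leq K_jR_j/\sqrt{N_j}\leq\epsilon_jR_j$. Also, $\rms{v-v^0}\leq a^jR_j$. Thus,
\begin{equation*}
\rms{\hat v-v}\leq\epsilon_jR_j+e^{-r_j}(a^j+\epsilon_j)R_j\leq3\epsilon_jR_j.
\end{equation*}
Since $\delta_j\leq a\|\hat v-v\|$, removing the conditioning yields $\rms{\delta_j}\leq e^{-r}2^{-j-2}\rms{R_j}$. By induction and \eqref{chain}, $\rms{R_j}\leq2R$ and $\rms{\delta_j}\leq e^{-r}2^{-j-1}R$. Summing over $j$ concludes the proof.
\end{proof}

\begin{lemma}
\alg{Debias}$(B)$ has accuracy $1$.
\end{lemma}
\begin{proof}
Consider one step. Let $\bar v$ solve the inner system, and let $D\eqdef\|u-\bar v\|$. We have $\rms{v_k-\bar v}\leq e^{-k}D$. So the expectation of $u^+$ telescopes to $\bar v$, and
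\begin{equation*}
\rms{u^+-\bar v}\leq e^{-2}D\bigg(1+(1+e)\Big(\sum_{l\geq1}2^le^{-2l}\Big)^{1/2}\bigg)\leq\frac D2.
\end{equation*}
Strong monotonicity gives $(B-1)\langle u-\bar v,\bar v-u^\star\rangle\geq\sqn{\bar v-u^\star}$. Hence
\begin{equation*}
\sqn{u-u^\star}\geq D^2+\frac{B+1}{B-1}\sqn{\bar v-u^\star}\geq\frac B{B-1}\Big(\frac{D^2}4+\sqn{\bar v-u^\star}\Big)\geq\frac B{B-1}\,\mathbb E\sqn{u^+-u^\star}.
\end{equation*}
Finally, $(1-1/B)^{2B}\leq e^{-2}$.
\end{proof}

\begin{lemma}\label{lpipe}
\alg{Pipeline}$(q,r)$ has accuracy $r$ and makes at most $(1+1/q)\,e^{3q}r/q^2$ steps.
\end{lemma}
\begin{proof}
The exact points \eqref{ppa} satisfy $\|u^k-u^\star\|\leq(1-\frac1{b+1})^kR$. So $\|u^k-u^0\|\leq2R$ and, since $b+1\leq qB$, $\|u^p-u^\star\|\leq e^{-\theta}R$. Moreover, $\log\omega^{-p}\leq q^3/(q-1)\leq q^2+2q$. The accuracy of the inner solver gives
\begin{equation*}
\rms{\omega^{-p}\hat v^p-u^p}\leq\omega^{-p}e^{-q^2-8q}\,2\sqrt p\,R\leq2q^{3/2}e^{-6q}R\leq\tfrac12\theta^2R.
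\end{equation*}
One step therefore multiplies the error by at most $e^{-\theta}+\theta^2/2\leq1-\theta+\theta^2\leq e^{-(\theta-\theta^2)}$. The number of steps is at most $(1+3\theta)r/\theta$, and $3\theta\leq1/q$.
\end{proof}

By these lemmas, \alg{Top} and \alg{Mid} have accuracy $1$, and \alg{Deep}$(q,r)$ has accuracy $r$. The next two proofs also show that the recursion is finite.

\subsection{Number of rounds}\label{seccount}

A type $(N,m,K)$ is \emph{$q$-light} if
\begin{equation*}
m\leq e^q,\qquad K\leq e^{-8q}s,\qquad N\leq e^{-8q}sK.
\end{equation*}

\begin{lemma}\label{ldeep}
There is a universal integer $q_0$ such that \alg{Deep}$(q_0,r)$ takes $\mathcal O((K+m)r)$ rounds on every system of $q_0$-light type.
\end{lemma}
\begin{proof}
Write $q'\eqdef\lfloor1.1q\rfloor$. Choose $q_0\geq20$ such that $q^3e^q\leq e^{q'}$ and $288q^2e^{-9q}\leq e^{-8q'}$ for all $q\geq q_0$. Let $\rho(q)\in[9,\infty]$ be the smallest number such that \alg{Deep}$(q,r)$ takes at most $\rho(q)(K+m)r$ rounds for all $q$-light types and all $r\geq1$.

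Consider a $q$-light type, with $q\geq q_0$. If $Nm\leq s$, Lemma~\ref{lsplit} gives the factor $9$. Otherwise, $e^{7q}<K\leq e^{-8q}s$. In particular, $\rho(q)=9$ as soon as $e^{15q}\geq s$.

In the second case, the inner systems of \alg{Pipeline} have type $(N,m',K')$, where
\begin{equation}
K'=e^{-3q}K>e^{4q},\qquad m'=mq^3\leq e^{q'}\leq(K')^{1/3}.\label{width}
\end{equation}
On such a system, \alg{Sample}$(q,q)$ produces types $(N_j,m',K_j)$ with $K_j=K'/q^j\leq e^{-11q}s$. By \eqref{sizes},
\begin{equation*}
N_j\leq288q^2e^{2q}K'K_j\leq288q^2e^{-9q}sK_j\leq e^{-8q'}sK_j.
\end{equation*}
So these types are $q'$-light, and one run of \alg{Sample} takes at most
\begin{equation*}
m'\lceil N/s\rceil+\rho(q')\sum_{j=0}^JK_jr_j+\rho(q')\,m'\sum_{j=0}^Jr_j
\end{equation*}
rounds. The first term is at most $m'(1+e^{-5q}K')=\mathcal O(K')$. By \eqref{sizes}, $\sum_jK_jr_j\leq K'(q+\mathcal O(\log q))$. Both $J$ and $q$ are $\mathcal O(\log K')$, so $m'\sum_jr_j=\mathcal O((K')^{1/3}\log^3K')=\mathcal O(K')$. With Lemma~\ref{lpipe}, the total number of rounds is at most
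\begin{equation*}
\Big(1+\frac1q\Big)\frac{e^{3q}r}{q^2}\,(q+8)\,\rho(q')K'\big(q+\mathcal O(\log q)\big)=\Big(1+\mathcal O\Big(\frac{\log q}q\Big)\Big)\rho(q')Kr.
\end{equation*}
Hence $\rho(q)\leq(1+\mathcal O(q^{-1}\log q))\rho(q')$. The sequence $q_0,q_0',q_0'',\ldots$ grows geometrically, so the product of these factors is bounded by a universal constant.
\end{proof}

\begin{lemma}\label{ltop}
There is a universal $B_0$ such that, on every system of type $(N,1,K)$, the expected number of rounds of \alg{Top} is $\mathcal O(N/s+\sqrt NK/s+K+1)$.
\end{lemma}
\begin{proof}
Let $M(N,K)$ be the worst-case expected number of rounds of \alg{Mid}. In \alg{Sample}$(4,1)$, we have $N_j\leq\sigma KK_j$ and $\lceil r_j\rceil\leq5(j+1)$. If $\sigma e^{8q_0}K\leq s$, all stages have $q_0$-light types. In this case, and also when $K\leq1$, Lemmas~\ref{lsplit} and~\ref{ldeep} give $M(N,K)\leq a_1(N/s+K+1)$ for a universal $a_1\geq2$. We claim that, for every $K$,
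\begin{equation}
M(N,K)\leq a_1(N/s+K+1)+B_0^2K^2/s.\label{mid}
\end{equation}
We use induction on $\lceil\log_2K\rceil$. It remains to treat the case $K>1$ and $\sigma e^{8q_0}K>s$. Then $K=\mathcal O(K^2/s)$, so $N_j/s+2K_j=\mathcal O(4^{-j}K^2/s)$. One inner run at stage $j$ costs at most
\begin{equation*}
10B_0\big(a_1(N_j/s+2K_j)+K_j^2/s\big).
\end{equation*}
This follows from Lemma~\ref{lsplit} if $K_j<B_0$, and from \eqref{mid} for $(N_j,K_j/B_0)$ otherwise. Summing over $j$ with the weights $5(j+1)$ gives $M(N,K)\leq\lceil N/s\rceil+a_2B_0K^2/s$, where $a_2\geq2$ is universal and does not depend on $B_0$. The choice $B_0\eqdef a_2$ proves \eqref{mid}.

If $K\leq2\sqrt N$, \eqref{mid} implies the lemma. Otherwise, \alg{Top} costs at most $10(K/\sqrt N)M(N,\sqrt N)=\mathcal O(\sqrt NK/s+K)$.
\end{proof}

\subsection{Conclusion}\label{secend}

With $\tilde A_i\eqdef A_i-\mu\Id$, \eqref{ass} is equivalent to
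\begin{equation}
(L-\mu)\langle\tilde A_ix-\tilde A_iy,x-y\rangle\geq\|\tilde A_ix-\tilde A_iy\|^2.\label{coco}
\end{equation}
This remains true if $L$ is increased. So we may assume $\kappa\geq16$, which changes $\Psi$ by a factor of at most $16$. Consider the system
\begin{equation}
N=n,\quad m=1,\quad P=\lambda=\mu,\quad Q=\beta=1/L,\quad c=0,\quad C_i=\tilde A_i^{-1}-\Id/L.\label{lift}
\end{equation}
$C_i$ is monotone by \eqref{coco}, and it is maximal because $C_i+\Id/L$ is surjective. The type is $(n,1,\sqrt\kappa)$, and the solution is $u^\star=(x^\star,(\tilde A_ix^\star)_i)$. An estimate $(x,(g_i)_i)$ for \eqref{pb} corresponds to $u=(x,(g_i-\mu x)_i)$, and $\Psi/3\leq\sqn{u-u^\star}\leq3\Psi$.

We check that every call is a resolvent of some $A_i$. Every operator in the recursion has the form $aC_i(\cdot/a)+y$ with $a>0$. So a call amounts to evaluating $(C_i+t\,\Id)^{-1}$, where $\beta\leq t\leq2(K+m)\beta$ in terms of the parameters of the current system. After the initial \alg{Debias}$(2)$, we have $\beta\geq2/L$. The product $K\beta$ starts at $1/\sqrt{\mu L}$ and never increases. The product $m\beta$ changes only in \alg{Debias} and \alg{Pipeline}. In Algorithm~\ref{alg1}, their inner systems satisfy $m\leq K$; see \eqref{width}. Hence $2/L\leq t\leq4/\sqrt{\mu L}\leq1/\mu$, so that $\tau\eqdef t-1/L\in(0,1/\mu)$. Then
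\begin{equation*}
(C_i+t\,\Id)^{-1}z=\frac1\tau\Big(z-J_{\gamma A_i}\Big(\frac z{1-\tau\mu}\Big)\Big),\qquad\gamma\eqdef\frac\tau{1-\tau\mu}.
\end{equation*}

By Lemma~\ref{ltop}, one run of \alg{Debias}$(2)$ in \alg{NestSplit} has expected cost at most some $\bar T=\mathcal O(N/s+\sqrt NK/s+K+1)$. By Markov's inequality, the run is cancelled with probability at most $\frac14$, in which case the point is unchanged. So each run takes at most $4\bar T$ rounds and multiplies $\mathbb E\sqn{u-u^\star}$ by at most $e^{-2}+\frac14<\frac12$. For the system \eqref{lift}, $\lceil\log_2(9\Psi^0/\epsilon)\rceil$ runs prove the theorem.\qed

\section{Proof of Theorem~\ref{th2}}

We use recursive regularization, as \citet{che24} do for minimax problems. Equip $\mathcal X^{n+1}$ with the norm $\sqn u=\frac1\gamma\sqn x+\frac\gamma n\sum_i\sqn{g_i}$. The operator
\begin{equation*}
\mathcal Mu\eqdef\big(\gamma\bar g,\ ((A_i^{-1}g_i-x)/\gamma)_i\big)
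\end{equation*}
is maximally monotone, and $u^\star\eqdef(x^\star,(g_i^\star)_i)$ is one of its zeros. Let $R\eqdef\|u^0-u^\star\|$. To obtain \eqref{res}, we need a point $v$ and an element of $\mathcal Mv$ with $L^2$ norm at most $\epsilon R$.

For $\theta>0$ and any $z$, the inclusion $0\in\mathcal Mu+\theta(u-z)$ is a system of type $(n,1,1/\theta)$, with $\lambda=\theta/\gamma$ and $\beta=\theta\gamma$. Its calls are resolvents, since $(A_i^{-1}+t\,\Id)^{-1}=(\Id-J_{tA_i})/t$ for every $t>0$.

Let $\theta_0\in(0,1)$ and $\theta_j\eqdef2^j\theta_0$, and let $J$ be the first index with $\theta_J\geq1$. Set $\hat u_{-1}\eqdef u^0$. For $j=0,\ldots,J$, let $u_j$ be the zero of
\begin{equation*}
\mathcal M_j\eqdef\mathcal M+\theta_0(\cdot-u^0)+\sum_{l=0}^{j-1}\theta_l(\cdot-\hat u_l),
\end{equation*}
and compute $\hat u_j$ by four runs of \alg{NestSplit} on this system, starting from $\hat u_{j-1}$. Then $\rms{\hat u_j-u_j}\leq\frac14\rms{\hat u_{j-1}-u_j}$.

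The point $u_{j+1}$ is the image of $\hat u_j$ under a resolvent of $\mathcal M_j$. So firm nonexpansiveness gives $\|u_{j+1}-\hat u_j\|\leq\|\hat u_j-u_j\|$. In the same way, $\|u_0-u^0\|\leq R$. By induction,
\begin{equation*}
\rms{\hat u_j-u_j}\leq4^{-j-1}R,\qquad\rms{\hat u_j-\hat u_{j-1}}\leq2\cdot4^{-j}R.
\end{equation*}
Apply one iteration \eqref{tseng} to the last system, from $\hat u_J$. Since $1\leq\theta_J<2$, \eqref{fejer} shows that this produces $v$ and $w\in\mathcal M_Jv$ with $\|v-\hat u_J\|+\|w\|=\mathcal O(\|\hat u_J-u_J\|)$. Hence $\rms w=\mathcal O(\theta_0R)$, and $\rms{v-\hat u_l}=\mathcal O(4^{-l}R)$ for $-1\leq l\leq J$. The element
\begin{equation*}
w-\theta_0(v-u^0)-\sum_{l=0}^{J-1}\theta_l(v-\hat u_l)\in\mathcal Mv
\end{equation*}
therefore has $L^2$ norm $\mathcal O(\theta_0R)$. We take for $\theta_0$ a small universal multiple of $\epsilon$. Stage $j$ takes $\mathcal O(n/s+(\sqrt n/s+1)/\theta_j)$ rounds, and summing over $j$ gives the claim.\qed

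\section{Proof of Theorem~\ref{th3}}

All the operators share one long chain of coordinates. A resolvent with a small stepsize advances only a few coordinates along it. To stop resolvents with large stepsizes, we cut the chain into blocks and give every operator a private coordinate, its \emph{key}, for every block. If the key has not been discovered, a large stepsize displaces it, and this switches the block off. So crossing a block quickly takes two successive calls to the same operator. The notation below is local to this section.

\subsection{The operators}

Let $\Lambda\eqdef\lceil\log_2(2T)\rceil$, and let $w=2^{\ell-1}$ be the smallest power of two that is at least $32\Lambda T/E$. Then $\ell\leq7\Lambda$. Set
\begin{equation*}
H\eqdef4E,\qquad d\eqdef Hw,\qquad\alpha\eqdef336\ell^3,\qquad\mu\eqdef\frac1{16d},\qquad\beta\eqdef\frac1{256\alpha^2H}.
\end{equation*}
The chain variable $y$ lies in $\mathcal K\eqdef\{y\in\mathbb R^d:1\geq y_1\geq\cdots\geq y_d\geq0\}$. We put $y_0\eqdef1$ for points and $h_0\eqdef0$ for directions $h\in\mathbb R^d$.

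For $b=0,\ldots,H-1$, block $b$ is the interval $[bw,(b+1)w]$. Let $\mathcal I_b$ be the family of its dyadic subintervals, which have the $\ell$ lengths $1,2,\ldots,w$. With $\Gamma_{a,c}(y,h)\eqdef\sum_{k=a+1}^c(y_k-y_{k-1})h_k$, define the bilinear form on $\mathbb R^{d+1}$
\begin{equation*}
W_b(y,h)\eqdef\Gamma_{bw,(b+1)w}(y,h)+\frac{y_{bw}h_{bw}-y_{(b+1)w}h_{(b+1)w}}2+\sum_{[a,c]\in\mathcal I_b}\big(\Gamma_{a,c}(y,h)+(y_a-y_c)h_a\big).
\end{equation*}
Since $\Gamma_{a,c}(h,h)\geq\frac12(h_c^2-h_a^2)$, we have $W_b(h,h)\geq\frac12\sum_{[a,c]\in\mathcal I_b}(h_c-h_a)^2$. For $k$ in the block, $[bw,k]$ splits into at most $\ell$ dyadic intervals, so $|h_k-h_{bw}|^2\leq2\ell W_b(h,h)$. For $y\in\mathcal K$, the total variation of $y$ on the block is at most $y_{bw}$. Therefore,
\begin{equation}
|W_b(y,h)|\leq(2\ell+2)\,y_{bw}\max_{k\text{ in block }b}|h_k|\leq4\ell\,y_{bw}\Big(|h_{bw}|+\sqrt{2\ell W_b(h,h)}\Big).\label{sector}
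\end{equation}

For $y\in\mathcal K$ and keys $\xi\in\mathbb R^H$, let $\eta_b\eqdef y_{bw}$. The switch of block $b$ is $\psi_b\eqdef\min\{1,(2-\xi_b/\eta_b)_+\}$, with $\psi_b\eqdef0$ if $\eta_b=0$. Define $F$ on $\mathcal K\times\mathbb R^H$ by
\begin{align*}
\langle F(y,\xi),(h,\zeta)\rangle\eqdef{}&\frac12y_dh_d+\mu\sum_{k=1}^dh_k+\sum_b\psi_b^2W_b(y,h)\\
&+\alpha\sum_b\Big(\xi_b\zeta_b+(\xi_b-\eta_b)_+(\zeta_b-h_{bw})+4(\xi_bh_{bw}-\eta_b\zeta_b)\Big).
\end{align*}
It is continuous, including where $\eta_b=0$, by \eqref{sector}.

\begin{lemma}\label{lmono}
For all $v=(y,\xi)$ and $v'=(y',\xi')$ in $\mathcal K\times\mathbb R^H$, $\langle Fv-Fv',v-v'\rangle\geq\frac12(y_d-y_d')^2$.
\end{lemma}
\begin{proof}
By continuity, we may assume that $y$ and $y'$ are in the interior of $\mathcal K$. Let $(h,\zeta)\eqdef v-v'$. The function $t\mapsto\langle F(v'+t(h,\zeta)),(h,\zeta)\rangle$ is continuous and piecewise smooth on $[0,1]$. Its derivative is $\frac12h_d^2$ plus one contribution for each block. We show that these contributions are nonnegative.

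This is clear where $\psi_b$ is locally constant in $t$. Elsewhere, except at finitely many $t$, we have $1<\xi_b/\eta_b<2$. With $\nu\eqdef(\zeta_b^2+(\zeta_b-h_{bw})^2)^{1/2}$, the contribution is then
\begin{equation*}
\psi_b^2W_b(h,h)+\alpha\nu^2+2\psi_b\dot\psi_bW_b(y,h),
\end{equation*}
where $(y,\xi)$ now denotes the current point. We have $|h_{bw}|\leq2\nu$ and $|\eta_b\dot\psi_b|=|\zeta_b-(\xi_b/\eta_b)h_{bw}|\leq3\nu$. By \eqref{sector}, the contribution is at least
\begin{equation*}
\psi_b^2W_b(h,h)-24\ell\nu\psi_b\sqrt{2\ell W_b(h,h)}+(\alpha-48\ell)\nu^2\geq(\alpha-48\ell-288\ell^3)\nu^2\geq0.\qedhere
\end{equation*}
\end{proof}

Let $\mathcal X\eqdef\mathbb R^d\times(\mathbb R^H)^n$, with points $(y,\xi^1,\ldots,\xi^n)$. Let $\mathcal D_i$ be the set of points with $y\in\mathcal K$ and $\xi^j=0$ for all $j\neq i$. Let $M_i$ be the sum of $F$, acting on the coordinates $(y,\xi^i)$, and the normal cone of $\mathcal D_i$. The sum of a continuous monotone map on a closed convex set and the normal cone of that set is maximally monotone \citep[Theorem 3]{roc70}. So
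\begin{equation*}
A_i\eqdef\mu\Id+(M_i^{-1}+\beta\Id)^{-1}
\end{equation*}
satisfies \eqref{coco}, hence \eqref{ass}, for every $L\geq\mu+1/\beta$. Since $1/(\beta\mu)=\mathcal O(\ell^6Hd)=\mathcal O(ET\Lambda^7)$, we can take $L=\kappa\mu$ if $C$ is large enough.

\subsection{The solution}

Write $x^\star=v_i+\beta g_i$, with $g_i\in M_iv_i$ and $\bar g=-\mu x^\star$, and let $y^i\in\mathcal K$ be the chain part of $v_i$. We compare $x^\star$ with the point $\hat v$ whose chain coordinates are $1$ and whose keys are $0$.

At $\hat v$, all switches equal $1$, and $\sum_bW_b(\mathbf 1,h)=-\frac12h_d$. So $M_i\hat v$ contains the vector $\hat g_i$ that equals $\mu$ on the chain, $-4\alpha$ on the keys of $i$, $4\alpha$ on the keys of $i+1$ (modulo $n$), and $0$ elsewhere. The entries $4\alpha$ come from the normal cone. The average of the $\hat g_i$ is $\mu\hat v$, and $\beta\sqn{\hat g_i}\leq\frac14$.

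Let $e\eqdef x^\star-\hat v$ and $S\eqdef(\mu\sqn e+\frac\beta n\sum_i\sqn{g_i})^{1/2}$. Lemma~\ref{lmono} and the Cauchy--Schwarz inequality give
\begin{equation*}
\frac1{2n}\sum_i(y^i_d-1)^2\leq\frac1n\sum_i\langle g_i-\hat g_i,e-\beta g_i\rangle=-S^2-2\mu\langle\hat v,e\rangle+\frac\beta n\sum_i\langle\hat g_i,g_i\rangle\leq-S^2+\frac S{\sqrt2}\leq\frac18.
\end{equation*}
Hence $S^2\leq\frac12$ and $\frac1n\sum_iy_d^i\geq\frac12$. The $y^i$ are nonincreasing, and $(1+\beta\mu)x^\star=\frac1n\sum_iv_i$. So every chain coordinate of $x^\star$ is at least $\frac14$. Since $A_ix^\star=g_i+\mu x^\star$ and $1/L\leq\beta$, we also have
\begin{equation}
\Psi^0\leq3\mu\sqn{x^\star}+\frac{2\beta}n\sum_i\sqn{g_i}\leq6S^2+6\mu d\leq4.\label{init}
\end{equation}

\subsection{Progress of a run}

The answer $J_{\gamma A_i}z$ is a linear combination of $z$ and
\begin{equation*}
v\eqdef J_{\tau M_i}\Big(\frac z{1+\gamma\mu}\Big),\qquad\tau\eqdef\beta+\frac\gamma{1+\gamma\mu}.
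\end{equation*}
The same holds for $A_iz$, with $\gamma=0$. So it suffices to track the supports of these points $v$. Since $v\in\mathcal D_i$, only its coordinates $(y,\xi)\eqdef(y,\xi^i)$ can be nonzero.

Suppose that $z$ vanishes on the key of operator $i$ for block $b$. The resolvent equation on this coordinate is
\begin{equation*}
\xi_b/\tau+\alpha\xi_b+\alpha(\xi_b-\eta_b)_+=4\alpha\eta_b.
\end{equation*}
The left-hand side is increasing in $\xi_b$, and it equals $(2/\tau+3\alpha)\eta_b$ at $\xi_b=2\eta_b$. Therefore,
\begin{equation}
\xi_b\geq0,\qquad\xi_b=0\ \text{ if }\eta_b=0,\qquad\psi_b=0\ \text{ if }\tau\geq\tfrac1{4\ell}.\label{key}
\end{equation}
Let $k_t$ be the largest index $k$ such that $y_k>0$ in some call of the first $t$ rounds, with $k_0\eqdef0$. By \eqref{key}, if a key for block $b$ is discovered in round $t$, then its owner is called in that round and $bw\leq k_t$.

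Consider a call to $A_i$ in round $t$, and an index $j$ with $k_{t-1}\leq j<d$. Let $b$ be the block containing $[j,j+1]$. Let $h_k\eqdef y_k$ for $k>j$ and $h_k\eqdef0$ otherwise. Then $y-h\in\mathcal K$, and $z$ vanishes on the support of $h$. So the variational inequality defining $v$ gives
\begin{equation*}
\sqn h/\tau+\langle F(y,\xi),(h,0)\rangle\leq0.
\end{equation*}
We bound the terms of $F$ from below. The key terms involve only blocks $b'$ with $b'w>j$. Their keys are undiscovered, so $\xi_{b'}\geq0$ and these terms are nonnegative. Next, $W_{b'}(y,h)\geq W_{b'}(y-h,h)$ for every $b'$. The latter equals $-(\ell+1)y_jy_{j+1}$ if $b'=b$, and $0$ otherwise. We conclude that
\begin{equation}
y_{j+1}=0\qquad\text{or}\qquad y_{j+1}/\tau+\mu\leq2\ell\psi_b^2\,y_j.\label{step}
\end{equation}

If $\tau<\frac1{4\ell}$, \eqref{step} shows that $y_{j+1}\leq y_j/2$ for all such $j$, and that $y_{j+1}=0$ once $2\ell y_j\leq\mu$. So $y$ vanishes after the index $k_{t-1}+\Delta$, where
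\begin{equation*}
\Delta\eqdef\lceil\log_2(2\ell/\mu)\rceil\leq7+2\ell+\log_2E\leq32\Lambda.
\end{equation*}

If $\tau\geq\frac1{4\ell}$, let $k^\circ$ be the value of $k$ just before the current epoch. Operator $i$ was not called in an earlier round of this epoch, so its keys for the blocks with $bw>k^\circ$ are undiscovered. If $j\eqdef\max\{k_{t-1},k^\circ+w\}<d$, then $[j,j+1]$ lies in such a block. By \eqref{key} and \eqref{step}, $y_{j+1}=0$.

Thus $k_t\leq\max\{k_{t-1}+\Delta,k^\circ+w\}$. Summing over the epochs, the run discovers at most $Ew+T\Delta\leq2Ew=d/2$ chain coordinates. The output $x$ vanishes on the others, so by \eqref{init},
\begin{equation*}
\Psi\geq\mu\sqn{x-x^\star}\geq\frac1{16d}\cdot\frac d2\cdot\frac1{16}=2^{-9}\geq2^{-11}\Psi^0.
\end{equation*}
This proves the theorem.\qed

\end{document}
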